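# On the nonconvergence of forward-backward splitting for a semilinear elliptic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azmi and Bernreuther proved that, for a class of nonconvex problems in Hilbert spaces, weak accumulation points of forward-backward splitting with a nonmonotone linesearch are stationary. We show that this cannot be improved to convergence of the sequence, even for their elliptic model problem with state equation $-\kappa\Delta y+e^y=u$, a Tikhonov term, an $L^1$ term and box constraints. On the unit ball of $\mathbb R^2$ or $\mathbb R^3$, for all positive weights and all bounds $u_a<0<u_b$, we construct a radial desired state in $L^2$ with the following property. For every memory length and every safeguarded step-size rule, there are initial controls from which the iterates do not converge weakly. Their accumulation points fill an arc, and the function values approach their limit no faster than $1/k$. In three dimensions, these initial controls contain a relatively open set of admissible controls, and the accumulation points are local minimizers. In two dimensions, both statements hold within the radial functions.

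**Keywords:** forward-backward splitting · nonmonotone linesearch · PDE-constrained optimization · Kurdyka–Łojasiewicz inequality · counterexample

## 1 Introduction

The subject of this paper is the optimal control problem

$$
\begin{aligned}
&\min_{(y,u)}\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\sigma2\|u\|_{L^2(\Omega)}^2+\lambda\|u\|_{L^1(\Omega)}\\
&\text{subject to}\quad -\kappa\Delta y+e^y=u\ \text{in }\Omega,\qquad y=0\ \text{on }\partial\Omega,\qquad u_a\le u\le u_b,
\end{aligned}\tag{E}
$$

where $\kappa,\sigma,\lambda>0$, $u_a<0<u_b$ and $y_d\in L^2(\Omega)$. It is the elliptic model problem of Azmi and Bernreuther [3]. They solve it by forward-backward splitting (FBS) with Barzilai–Borwein trial steps [4] and the nonmonotone linesearch of [8], a combination that goes back to [18].

For (E), their Theorem 1 shows that the gradient mapping tends to zero and that weak accumulation points are stationary. They obtain convergence of the whole sequence only under convexity, or under local convexity together with quadratic growth. Subsequential results for a related class of control problems are given in [12].

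There are good reasons to expect more. Descent methods converge for functions with the Kurdyka–Łojasiewicz (KL) property, both in finite dimensions [1, 2] and, for precompact sequences, in Hilbert spaces [7]. Nonmonotone versions are treated in [10, 11, 19]. In (E), the nonlinearity is analytic, the control cost is piecewise quadratic and strongly convex, and the Hessian of the smooth terms is a compact perturbation of $\sigma I$. This is close to the setting of Simon's gradient inequality [17]. Moreover, every mass-lumped finite element discretization of (E) is definable in the real exponential field and therefore has the KL property.

The known counterexamples do not settle the question. Those of [13, 1] design a smooth objective in the plane. Poláčik and Rybakowski [15] and Poláčik and Simondon [16] transfer this behavior to heat equations by designing a nonanalytic nonlinearity. Hundal's example [9] and its recent variants [5] concern convex problems, where weak convergence still holds. For semilinear tracking problems, nonuniqueness of minimizers is known [6, 14]. To our knowledge, nonconvergence of a descent method is not.

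### Contribution

We keep the equation and the cost terms of (E) fixed, take $\Omega$ to be the unit ball, and choose only $y_d$.

(i) We show that the problem can be reduced to a function of two variables $(s,r)$ which, near a segment of $\{r=0\}$, imitates a prescribed oscillating landscape (Proposition 1).

(ii) We deduce that, from suitable initial controls, every run of the algorithm has an arc of accumulation points (Theorem 1). Neither the controls nor the states converge, and the function values approach their limit no faster than $1/k$. Thus [3, Theorem 1(iii)] cannot be improved to weak convergence for (E).

(iii) In three dimensions, the failure persists under all small admissible perturbations of the initial control, and the accumulation points are local minimizers. In two dimensions, we prove this within the radial functions.

The plan of realizing planar dynamics at a double zero eigenvalue is taken from [15, 16], and the winding valley is modeled on [13, 1]. What is new is the source of nonanalyticity, namely the spheres on which the control switches regime. Eight moving spheres are used to cancel the Taylor expansion of the objective along a segment, up to order three. Two further spheres stay fixed along that segment and create the valley. The resulting $y_d$ is singular on these two spheres, and we make no claim for bounded desired states.

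### Outline of the paper

Section 2 recalls the problem and the algorithm. Section 3 constructs the desired state, and Section 4 analyzes the iterates. The proof of one lemma is deferred to Appendix A.

### Notation

Throughout, $\Omega$ is the unit ball of $\mathbb R^n$ with $n\in\{2,3\}$, and $H=L^2(\Omega)$ has scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We put $H_0=H$ if $n=3$. If $n=2$, then $H_0$ is the subspace of radial functions.

Radial functions are identified with functions of the radius $x\in[0,1]$, and $C^k$ means $C^k[0,1]$. We write $\omega(x)$ for the area of the sphere of radius $x$, and $\delta_x$ for the uniform probability measure on it. Inverses of elliptic operators are taken with homogeneous Dirichlet conditions, and $K=(-\kappa\Delta)^{-1}$. The operator $K$ maps $C^0$ into $C^2$, and $\xi\mapsto K\delta_\xi\in C^0$ is locally Lipschitz on $(0,1]$. The letters $c$ and $C$ denote positive constants.

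## 2 Problem formulation and algorithm

Let $\mathcal U=\{u\in H:u_a\le u\le u_b\}$, and let $y(u)$ be the state. We minimize $\Psi=\mathcal F+\mathcal R$, where $\mathcal F(u)=\frac12\|y(u)-y_d\|^2$, and $\mathcal R$ consists of the two control costs and the indicator function of $\mathcal U$. We write $\partial\Psi=\nabla\mathcal F+\partial\mathcal R$.

The function $\mathcal F$ is smooth, and $\nabla \mathcal F$ is Lipschitz on $\mathcal U$. With $y=y(u)$ and $S=(-\kappa\Delta+e^y)^{-1}$, we have (see [3, Section 4])

$$
-\nabla\mathcal F(u)=p(u):=S(y_d-y),\qquad \mathcal F''(u)h=S\big((1+p(u)e^y)Sh\big). \tag{1}
$$

The inclusion $p\in\partial\mathcal R(u)$ is equivalent to $u=\rho(p)$, where

$$
\rho(p)=\min\{u_b,\max\{u_a,\ \sigma^{-1}\operatorname{sgn}(p)(|p|-\lambda)_+\}\}.
$$

The derivative $\rho'$ takes the values $0$ and $1/\sigma$. It jumps at the four *levels*

$$
\ell_1=-\lambda+\sigma u_a,\qquad \ell_2=-\lambda,\qquad \ell_3=\lambda,\qquad \ell_4=\lambda+\sigma u_b .
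$$

The jump is $+1/\sigma$ at $\ell_1,\ell_3$ and $-1/\sigma$ at $\ell_2,\ell_4$.

Put $\mathcal T_\alpha(u)=\operatorname{Prox}_{\mathcal R/\alpha}(u-\nabla\mathcal F(u)/\alpha)$.

**Algorithm 1.** Fix $0<\delta<1$, $\eta>1$, $m\in\mathbb N_0$, $0<\alpha_{\inf}<\alpha_{\sup}$ and $u_0\in\mathcal U$. For $k=0,1,\dots$, choose any trial value $\alpha_k\in[\alpha_{\inf},\alpha_{\sup}]$. Multiply it by $\eta$ until $u_{k+1}=\mathcal T_{\alpha_k}(u_k)$ satisfies

$$
\Psi(u_{k+1})\le M_k-\delta\alpha_k\|u_{k+1}-u_k\|^2,\qquad M_k:=\max_{0\le j\le\min\{k,m\}}\Psi(u_{k-j}). \tag{2}
$$

A *run* is any sequence obtained in this way. This covers all six step-size rules of [3], the monotone linesearch, and sufficiently short constant steps. If $y_d$ is radial and $u_0\in H_0$, the run stays in $H_0$.

**Lemma 1.** *Put $d_k=\|u_{k+1}-u_k\|$ and $\bar m=2m+1$. The sequence $M_k$ is nonincreasing, and the following hold with $C$ independent of the run.*

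(i) *$d_0\le\|u_0-\mathcal T_{\alpha_{\inf}}(u_0)\|$, $\ d_{k+1}\le Cd_k$, and $\operatorname{dist}(0,\partial\Psi(u_{k+1}))\le Cd_k$.*

(ii) *For $k\ge\bar m$,*

$$
M_k-\Psi(u_k)+\operatorname{dist}^2(0,\partial\Psi(u_k))+d_k^2\le C(M_{k-\bar m}-M_k).
$$

*Proof.* Monotonicity follows from (2). By [3, Lemmas 1 and 3], the $\alpha_k$ are bounded above independently of the run, $\|u-\mathcal T_\alpha(u)\|$ is nonincreasing in $\alpha$, and $\alpha\|u-\mathcal T_\alpha(u)\|$ is nondecreasing. This gives the bound on $d_0$, and also

$$
d_{k+1}\le C\|\mathcal T_{\alpha_k}(u_k)-\mathcal T_{\alpha_k}(u_{k+1})\|\le Cd_k.
$$

Since $\alpha_k(u_k-u_{k+1})+\nabla\mathcal F(u_{k+1})-\nabla\mathcal F(u_k)\in\partial\Psi(u_{k+1})$, assertion (i) follows.

For (ii), choose $j\in[k-m,k]$ with $\Psi(u_j)=M_k$. Every $v\in\partial\Psi(u_j)$ satisfies

$$
\Psi(u_j)-\Psi(u_k)\le(v,u_j-u_k)+C\|u_j-u_k\|^2.
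$$

By (i), the left side of (ii) is therefore at most $Cd_{k-m-1}^2$. Now choose $i\in[k-2m,k-m]$ with $\Psi(u_i)=M_{k-m}$. Then $d_{k-m-1}\le Cd_{i-1}$, and (2) gives $\delta\alpha_{\inf}d_{i-1}^2\le M_{i-1}-M_{k-m}\le M_{k-\bar m}-M_k$. ∎

## 3 Construction of the desired state

### 3.1 Reduction to two variables

We prescribe an adjoint state and recover $y_d$ from it. A *profile* is a function $p^*\in C^1$ that is constant near $0$, vanishes at $1$, and has nonzero derivative wherever it takes one of the four levels. These finitely many points are its *crossings*. Put $u^*=\rho(p^*)$ and $y^*=y(u^*)$. If $p^*\in H^2(\Omega)$, we set

$$
y_d=y^*-\kappa\Delta p^*+e^{y^*}p^*\in L^2(\Omega). \tag{3}
$$

Then $p(u^*)=p^*$, so $u^*$ is stationary. We write $\Psi^*=\Psi(u^*)$.

Fix a pair $\mathbf e=(\mathbf e_s,\mathbf e_r)$ of functions in $C_c^\infty(0,1)$, and put $\Pi u=(\mathbf e,u)\in\mathbb R^2$. For $a=(s,r)\in\mathbb R^2$, we shall minimize

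$$
\Psi_a(u)=\Psi(u)-\Psi^*+\tfrac12|\Pi(u-u^*)-a|^2
$$

near $u^*$.

For $v\in C^0$ near $v^*=Ku^*$, let $y$ solve $y+Ke^y=v$, and define

$$
\mathcal N(v)=-(-\kappa\Delta+e^y)^{-1}\big[(e^y-e^{y^*})p^*+y-y^*\big]+(\kappa\Delta\mathbf e,v-v^*)\cdot\mathbf e .
$$

By the implicit function theorem, $\mathcal N$ is smooth from a neighborhood of $v^*$ in $C^0$ into $C^2$. By (1) and (3), it satisfies $p^*+\mathcal N(Ku)=p(u)-\Pi(u-u^*)\cdot\mathbf e$ for radial $u$. Put $\Gamma(q)=K\rho(p^*+q)$. Then $u=\rho(p^*+q)$ is stationary for $\Psi_a$ whenever

$$
q=\mathcal N(\Gamma(q))+a\cdot\mathbf e . \tag{4}
$$

Equation (4) makes sense for every profile, whether or not it lies in $H^2$.

With $S=(-\kappa\Delta+e^{y^*})^{-1}$, let $Bh=S((1+p^*e^{y^*})Sh)+\Pi^*\Pi h$. On radial functions, $B=-\mathcal N'(v^*)K$. We assume:

**(A)** The operator $\sigma I+B$ is coercive on $H_0$.

Given a solution $q_a$ of (4), we write $p_a=p^*+q_a$, $U(a)=\rho(p_a)$ and $v_a=\Gamma(q_a)$. Further, we set

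$$
\begin{gathered}
B_a=-\mathcal N'(v_a)K,\qquad R_a=(I+B_a\rho'(p_a))^{-1},\\
\varphi=(\varphi_s,\varphi_r)=R_a\mathbf e,\qquad g_\xi=R_aB_a\delta_\xi,\qquad
Z=R_a\mathcal N''(v_a)[\Gamma'(q_a)\varphi,\Gamma'(q_a)\varphi].
\end{gathered}
$$

Here $Z$ is a symmetric $2\times2$ array of functions. A crossing $\xi$ of $p_a$ has the *weight*

$$
\tau(\xi)=\pm\frac{\omega(\xi)}{\sigma|p_a'(\xi)|},
$$

with the sign of the jump of $\rho'$ at the level $p_a(\xi)$. The symbol $D$ denotes differentiation in $a$, and $\sum_\xi$ runs over all crossings of $p_a$.

**Lemma 2.** *Suppose that (A) holds.*

(i) *For small $a$, equation (4) has a unique small solution $q_a\in C^2$. The map $a\mapsto q_a$ is of class $C^2$, and $Dq_a=\varphi$. The crossings satisfy $D\xi=-\varphi(\xi)/p_a'(\xi)$.*

(ii) *There is a $C^3$ function $f$ with $f(0)=0$ and $\nabla f(a)=a-\Pi(U(a)-u^*)$. Moreover, $D^2f=I-(\mathbf e,\rho'(p_a)\varphi)$, and for $x\in(0,1)$,*

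$$
\begin{aligned}
D\varphi(x)&=Z(x)-\sum_\xi\tau(\xi)\,\varphi(\xi)^{\otimes2}g_x(\xi),\\
D^3f&=-(\mathbf e,\rho'(p_a)Z)-\sum_\xi\tau(\xi)\,\varphi(\xi)^{\otimes3}.
\end{aligned}\tag{5}
$$

(iii) *Let $p^*\in H^2(\Omega)$. Then $\Psi(U(a))-\Psi^*\le f(a)$ and $\nabla f(a)\cdot\mathbf e\in\partial\Psi(U(a))$. There is a ball $\mathbf B\subset H_0$ about $u^*$ such that, for $u\in\mathbf B\cap\mathcal U$, $a=\Pi(u-u^*)$ and $v\in\partial\Psi(u)$,*

$$
c\|u-U(a)\|^2\le\Psi(u)-\Psi^*-f(a)\le C\|v\|^2,\qquad|\nabla f(a)|\le C\|v\|. \tag{6}
$$

*The quantities in (i) and (ii) depend continuously on $(p^*,a)\in C^1\times\mathbb R^2$. Consider a family of profiles that is bounded in $C^1$, has crossings bounded away from $0$, satisfies $|p^*-\ell_i|+|p^{*\prime}|\ge c$, and satisfies (A) uniformly. Then the neighborhoods, the radius of $\mathbf B$, and the bounds on the derivatives are uniform over the family.*

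*Proof.* The crossings of $p^*+q$ are $C^1$ functions of small $q\in C^1$. We have $\Gamma'(q)\phi=K(\rho'(p^*+q)\phi)$, which is a sum of integrals between consecutive crossings. Differentiating their endpoints shows that $\Gamma$ is of class $C^2$ from a neighborhood of $0$ in $C^1$ into $C^0$, with

$$
\Gamma''(q)[\phi,\psi]=\sum_\xi\tau(\xi)\phi(\xi)\psi(\xi)K\delta_\xi. \tag{7}
$$

To solve $\phi+B\rho'(p^*)\phi=w$, put $h=\rho'(p^*)\phi$. Then $h$ is supported on $\{\rho'(p^*)\ne0\}$ and satisfies $\sigma h+Bh=w$ there. By (A) and the Lax–Milgram lemma, this determines $h$, and then $\phi=w-Bh$. Thus $R_0$ exists, and the implicit function theorem gives (i).

Since $B_a$ is symmetric, so are $R_aB_a$ and $\rho'(p_a)R_a$. Hence the Jacobian $I-(\mathbf e,\rho'(p_a)R_a\mathbf e)$ of $a-\Pi(U(a)-u^*)$ is symmetric, and $f$ exists. It is of class $C^3$ because $\Pi U(a)=(-\kappa\Delta\mathbf e,v_a)$. The same symmetries give

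$$
g_\xi(x)=g_x(\xi),\qquad \mathbf e(\xi)-(\mathbf e,\rho'(p_a)g_\xi)=\varphi(\xi).
$$

Differentiating (4) and $\Pi U(a)$ twice, and using (7), we obtain (5).

For (iii), note that $B=\mathcal F''(u^*)+\Pi^*\Pi$ and that $\mathcal R-\frac\sigma2\|\cdot\|^2$ is convex. By (A), $\Psi_a$ is therefore strongly convex on a ball in $H_0$ about $u^*$. Its minimizer there is $U(a)$. The minimal value has gradient $a-\Pi(U(a)-u^*)$, so it equals $f(a)$. This gives the first two assertions.

If $a=\Pi(u-u^*)$, then $\Psi_a(u)=\Psi(u)-\Psi^*$, $\partial\Psi_a(u)=\partial\Psi(u)$ and $\nabla f(a)=\Pi(u-U(a))$. Strong convexity yields (6) on a smaller ball.

Finally, the derivatives of $\mathcal N$ and the modulus of continuity of $\mathcal F''$ are controlled by $\|p^*\|_\infty$. In a family as described, (7) is uniformly bounded. This gives the stated uniformity. ∎

Given two points $x_0,x_1\in(0,1)$, we collect the eight quantities that we want to annihilate:

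$$
\mathbf J(a)=\Big(f_{sss},\,f_{ssr},\,f_{srr},\,f_{rrr},\ \big(\partial_s\varphi_s(x_j),\ \partial_s\varphi_r(x_j)-\varphi_s'(x_j)\big)_{j=0,1}\Big).
$$

By (5),

$$
\mathbf J=\mathbf b-\sum_\xi\tau(\xi)\mathbf v(\xi),\qquad
\mathbf v=\Big(\varphi_s^3,\ \varphi_s^2\varphi_r,\ \varphi_s\varphi_r^2,\ \varphi_r^3,\ \big(\varphi_s^2g_{x_j},\ \varphi_s\varphi_rg_{x_j}\big)_{j=0,1}\Big). \tag{8}
$$

The vector $\mathbf b$ is a fixed linear combination of entries of $(\mathbf e,\rho'(p_a)Z)$, $Z(x_j)$ and $\varphi_s'(x_j)$. In particular, it does not involve the weights.

### 3.2 A degenerate limit problem

Put $\bar p=\lambda+\sigma u_b/2$, $\bar u=\rho(\bar p)$ and $\bar y=y(\bar u)$. Our profiles will equal $\bar p$ except for thin spikes. In the limit of vanishing width, the data become

$$
y^*=\bar y,\qquad \rho'(p^*)=1/\sigma,\qquad p^*=\bar p+\sum_{l=0}^3\mu_le^{-\bar y(w_l)}\delta_{w_l}, \tag{9}
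$$

with radii $w_l\in(0,1)$ and masses $\mu_l\in\mathbb R$.

In the formulas for $B$, $\varphi$, $g_\xi$, $Z$ and $D^2f$ at $a=0$, the function $p^*$ occurs only through $\rho'(p^*)$ and, multiplied by continuous functions, in right-hand sides of elliptic equations. These quantities, and with them $\mathbf b$ and $\mathbf v$, are therefore defined for (9). We regard $\mathbf m=(\mu_1,\mu_2,\mu_3,x_0,x_1)$ as a parameter. Both for profiles and for (9), we set

$$
\mathbf E=\big(D^2f(0),\ \varphi_s(x_0),\ \varphi_s(x_1)\big)\big|_{a=0}\in\mathbb R^5 .
$$

**Lemma 3.** *One can choose $\mathbf e$, $\mu_0$, a value $\bar{\mathbf m}$ of $\mathbf m$, and points $w_0,\dots,w_3,\zeta_1,\dots,\zeta_8\in(0,1)$, distinct from each other and from $x_0<x_1$, such that the following hold for (9) at $\mathbf m=\bar{\mathbf m}$.*

(i) *Condition (A) is satisfied.*

(ii) *$\mathbf E=0$, and the derivative $\mathbf E'$ with respect to $\mathbf m$ is invertible.*

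(iii) *$\bar\gamma_j:=\varphi_r(x_j)>0$ for $j=0,1$, and $\varphi_s'(x_0)>0>\varphi_s'(x_1)$.*

(iv) *$\varphi_s(\zeta_i)\ne0$ for all $i$, and $\mathbf v(\zeta_1),\dots,\mathbf v(\zeta_8)$ is a basis of $\mathbb R^8$.*

*Proof.* See Appendix A. ∎

### 3.3 Realization of a prescribed landscape

From now on, $\nu=15/4$ and $\vartheta=-\log|r|$.

**Proposition 1.** *Let $\Lambda_0,\Lambda_1$ be smooth $2\pi$-periodic functions, and let $b>0$. There are a profile $p^*\in H^2(\Omega)$ satisfying (A), a number $r_1>0$, and a $C^1$ diffeomorphism $s\mapsto t$ of an interval $I$ onto $[-4,4]$ with the following properties.*

(i) *$U$ maps $I\times[-r_1,r_1]$ into the interior of $\mathbf B$, and $f$ and $\nabla f$ vanish on $I\times\{0\}$.*

(ii) *For $s\in I$ and $0<\pm r\le r_1$, we have $f(s,r)=|r|^\nu\Lambda^\pm(t,\vartheta)$, where $\Lambda^\pm$ is within $b$ of $\Lambda_0(\vartheta)+t\Lambda_1(\vartheta)$ in the $C^1$ norm.*

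*Proof.* **Step 1: A family of profiles.** We first choose the following smooth functions.

- The function $\phi\in C_c^\infty(-1,1)$ is such that $\bar p+\phi$ takes values below $\ell_1$ and above $\ell_4$, and meets the levels only transversally. It crosses $\ell_3$ upwards at $0$ and $\ell_4$ upwards at $1/2$.
- The functions $\phi_+,\phi_-\ge0$ have integral one. They are supported in $\{\bar p+\phi>\ell_4\}$ and $\{\bar p+\phi<\ell_1\}$, respectively.
- The function $\phi_0$ satisfies $\phi_0(0)=-\bar p$, $\phi_0'>0$ on $(0,1)$, and $\phi_0=0$ on $[1,\infty)$.

For small $\varepsilon>0$, set

$$
P(x)=\bar p+\phi_0\Big(\frac{1-x}\varepsilon\Big)+\sum_\zeta\phi\Big(\frac{x-\zeta}\varepsilon\Big)+\sum_{l=0}^3\frac{\mu_le^{-\bar y(w_l)}}{\varepsilon\,\omega(w_l)}\,\phi_{\pm}\Big(\frac{x-w_l}\varepsilon\Big).
$$

Here $\zeta$ runs over the fourteen points $w_l,x_j,\zeta_i$, and $\pm$ is the sign of $\mu_l$. All crossings of $P$ have slope of order $1/\varepsilon$.

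We now change the slope at eighteen upward crossings. Near such a crossing $\zeta$, at level $\ell$, we replace $P$ by

$$
\big(1-\chi(\tfrac{x-\zeta}\varepsilon)\big)P+\chi(\tfrac{x-\zeta}\varepsilon)\,(\ell+Q).
$$

The fixed cut-off function $\chi$ takes values in $[0,1]$ and equals $1$ near $0$. Its support is so small that $P$ has no other crossing there. We choose $Q$ as follows.

- At the *steering crossings* $\zeta_i$ (level $\ell_3$), $Q(x)=\int_{\zeta_i}^x\psi_i$, where $\psi_i\in C^0$ is positive.
- At $\zeta_i+\varepsilon/2$ (level $\ell_4$), $Q(x)=(x-\zeta_i-\varepsilon/2)/T$, where $T>0$.
- At the *pinned crossings* $x_j$ (level $\ell_3$), $Q(x)=\gamma_j(x-x_j)+W_j(x-x_j)$, where $\gamma_j\ge\bar\gamma_j/2$.

The functions $W_j$ are defined by

$$
W_j=-\frac{\sigma}{\gamma_j\omega(x_j)}\,\chi(\cdot/\varepsilon')\,F_j'',\qquad
F_0(r)=|r|^\nu\Big(\Lambda_0(\vartheta)+\frac{\Lambda_1(\vartheta)}{\delta_0}\Big),\qquad
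F_1(r)=-|r|^\nu\frac{\Lambda_1(\vartheta)}{\delta_0}.
$$

The number $\delta_0>0$ is chosen in Step 4. Since $\nu-2=7/4$, for every $\delta_0$ we can take $\varepsilon'$ so small that $\|W_j\|_{C^{1,1/2}}\le\bar\gamma_j/4$. This bound and $W_j(0)=W_j'(0)=0$ are all that Step 2 uses. The choices made there are therefore independent of $\delta_0$.

Each $Q$ is increasing, vanishes at $\zeta$, and is $O(\varepsilon)$ on the support of the cut-off. The resulting function $p^*$ is thus a profile with the same crossings as $P$. It depends continuously on $(\mathbf m,\gamma,\psi)$.

Let $\varepsilon\to0$. The following statements hold uniformly for $\mathbf m$ near $\bar{\mathbf m}$ and for $\gamma_j,\psi_i$ between fixed positive bounds. We have $u^*\to\bar u$ and $\rho'(p^*)\to1/\sigma$ in $H$, so $y^*\to\bar y$ uniformly. The function $p^*$ is bounded in $L^1$, equals $\bar p$ near the origin, and tends weakly-$*$ to the measure in (9).

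Since $S$ is compact from $H$ into $C(\bar\Omega)$, the operator $B$ converges in norm, both on $H$ and from radial $L^2$ into $C^0$. Hence (A) holds uniformly for small $\varepsilon$. At $a=0$, the functions $\varphi$, $g_{x_j}$ and $Z$ converge in $C^0$ to their counterparts for (9). Near $x_j$, the function $\varphi$ converges in $C^1$, because $\varphi''$ stays bounded there. The unmodified crossings have weights $O(\varepsilon)$.

In the limit, the equation $\mathbf J(0)=0$ for the steering weights $\hat\tau_i$ therefore reads

$$
\sum_{i=1}^8\Big(\hat\tau_i-\frac{T\omega(\zeta_i)}\sigma\Big)\mathbf v(\zeta_i)=\mathbf b-\sum_{j=0,1}\frac{\omega(x_j)}{\sigma\gamma_j}\mathbf v(x_j).
$$

By Lemma 3(iv), we can fix $T$ so large that its solution at $(\bar{\mathbf m},\bar\gamma)$ is positive. With this solution, put $\bar\psi_i=\omega(\zeta_i)/(\sigma\hat\tau_i)$.

**Step 2: A fixed point.** Let $\mathcal X$ be the closed convex set of triples $(\mathbf m,\gamma,\psi)$ with

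$$
|\mathbf m-\bar{\mathbf m}|\le\varrho,\qquad|\gamma_j-\bar\gamma_j|\le\varrho',\qquad \bar\psi_i/2\le\psi_i\le2\bar\psi_i .
$$

Let $\xi^i(a)$ be the crossing of $p_a$ that issues from $\zeta_i$. For $a=(s,0)$ with $|s|\le s_0$, let $\hat\tau_i(s)$ solve the linear system

$$
\sum_{i=1}^8\hat\tau_i\,\mathbf v(\xi^i)=\mathbf b-\sum_{\xi\text{ not steering}}\tau(\xi)\mathbf v(\xi). \tag{10}
$$

We define a map on $\mathcal X$ by

$$
\mathbf m^+=\mathbf m-(\mathbf E')^{-1}\mathbf E,\qquad
\gamma_j^+=\varphi_r(x_j)\big|_{a=0},\qquad
\psi_i^+(\xi^i)=\frac{\omega(\xi^i)}{\sigma\hat\tau_i(s)}-q_a'(\xi^i). \tag{11}
$$

Here $\mathbf E'$ is the fixed matrix of Lemma 3(ii). The last formula defines $\psi_i^+$ on the interval swept by $\xi^i(s,0)$, and we extend it by constants.

Choose $\varrho'$ small, and then $\varrho$ small. By Lemma 3, the limit problem then gives $|\mathbf m^+-\bar{\mathbf m}|\le\varrho/2$ and $|\gamma_j^+-\bar\gamma_j|\le\varrho'/2$, and $\psi_i^+(\zeta_i)$ is as close to $\bar\psi_i$ as we wish. Next fix $\varepsilon$ so small that, at $a=0$ and uniformly on $\mathcal X$,

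- the new values lie strictly within the bounds that define $\mathcal X$;
- the signs in Lemma 3(iii), and the nondegeneracy in Lemma 3(iv), persist.

For this $\varepsilon$, the profiles form a uniform family in the sense of Lemma 2. Thus $\mathbf b$, $\xi$, $\mathbf v(\xi)$ and $q_a'(\xi)$ are Lipschitz in $a$, uniformly on $\mathcal X$. The weights on the right of (10) are uniformly $\frac12$-Hölder. Moreover, $s\mapsto\xi^i(s,0)$ is uniformly bi-Lipschitz near $0$, because $\varphi_s(\zeta_i)\neq0$.

Now fix $s_0$ small. Then (11) maps $\mathcal X$ continuously into itself, and the $\psi_i^+$ are bounded in $C^{1/2}$. We may also assume that, for $|s|\le s_0$, we have $p^{*\prime}(\xi^i)=\psi_i(\xi^i)$, the point $U(s,0)$ lies in the interior of $\mathbf B$, and

$$
\varphi_s'(x_0)\ge c,\qquad\varphi_s'(x_1)\le-c. \tag{12}
$$

Schauder's theorem gives a fixed point, which we use from now on.

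At this fixed point, $\mathbf E=0$ and $\gamma_j=\varphi_r(x_j)|_{a=0}$. Also $\tau(\xi^i)=\hat\tau_i$, so $\mathbf J=0$ on the segment $\mathcal S=[-s_0,s_0]\times\{0\}$. Let $\xi_j(a)$ be the crossing that issues from $x_j$. Integrating $\mathbf J=0$ along $\mathcal S$, we obtain there

$$
\begin{gathered}
f=0,\qquad\nabla f=0,\qquad D^2f=0,\qquad D^3f=0,\\
\xi_j=x_j,\qquad\varphi_s(x_j)=0,\qquad\varphi_r(x_j)=p_a'(x_j)=:\gamma_j\beta_j(s).
\end{gathered}\tag{13}
$$

For the last identity, note that both sides equal $\gamma_j$ at $s=0$, and that their derivatives are $\partial_s\varphi_r(x_j)$ and $\varphi_s'(x_j)$. In particular, $\beta_j(0)=1$ and $\gamma_j\beta_j'=\varphi_s'(x_j)$.

By (13), $\partial_r\xi_j=-1$ on $\mathcal S$. The $C^1$ function $a\mapsto\varphi_s(\xi_j)$ vanishes on $\mathcal S$. So does its $r$-derivative, which equals $\partial_s\varphi_r(x_j)-\varphi_s'(x_j)$ there. Hence, uniformly in $s$,

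$$
\xi_j-x_j=-r+o(r),\qquad\partial_s\xi_j=o(r). \tag{14}
$$

**Step 3: Regularity.** The pinned crossings do not move along $\mathcal S$, so the right side of (10) is Lipschitz in $s$. By (11), each $\psi_i$ is Lipschitz. Since $W_j''(x)=O(|x|^{-1/4})$, it follows that $p^*\in H^2(\Omega)$.

Call a function of $a$ with values in a Banach space *regular* if, on a thin rectangle around $\mathcal S$, it is of class $C^1$ and its $s$-derivative is Lipschitz. This class is closed under composition with smooth maps. It contains $q_a$ and $v_a$.

For every crossing, the quotient $\varphi_s(\xi)/p_a'(\xi)$ is Lipschitz in $a$. For crossings that are not pinned, this holds because $p^{*\prime}$ is Lipschitz near them. For pinned crossings, the numerator is of class $C^1$ and is $O(r)$, while the denominator has gradient $O(|r|^{-1/4})$. Thus every $\xi$ is regular and, by (7), so is the operator $\Gamma'(q_a)$.

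It follows that $R_a=(I-\mathcal N'(v_a)\Gamma'(q_a))^{-1}$ is regular, and that $\varphi$, $g_{x_j}$ and $Z$ are regular with values in $C^2$. Since $(\mathbf e,\rho'(p_a)Z)=(-\kappa\Delta\mathbf e,\Gamma'(q_a)Z)$, the vectors $\mathbf b$ and $\mathbf v(\xi)$ are regular. By (4), $q_a''$ is Lipschitz in $x$ near the crossings, so $q_a'(\xi)$ is regular too.

Near crossings that are neither steering nor pinned, $p^*$ is smooth, and so their weights are regular. On $\mathcal S$, the pinned weights equal $\omega(x_j)/(\sigma\gamma_j\beta_j(s))$ and are of class $C^{1,1}$. Now (10) and (11) show that $\psi_i$ is of class $C^{1,1}$ on the swept interval. Hence the steering weights are regular for $|s|\le s_0/2$ and small $r$.

**Step 4: Expansion of $f$.** Put $A_j=\sigma^{-1}\omega(\xi_j)\varphi_r(\xi_j)^3$, $D_j=\gamma_j+q_a'(\xi_j)$ and $w_j'=W_j'(\xi_j-x_j)$. The functions $A_j$ and $D_j$ are regular. In (5), the crossing $\xi_j$ contributes $-A_j/(D_j+w_j')$ to $f_{rrr}$. By Step 3, for $|s|\le s_0/2$,

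$$
f_{rrr}=G+\sum_{j=0,1}\frac{A_jw_j'}{D_j(D_j+w_j')}
$$

with a regular function $G$. By (13), $G$ vanishes for $r=0$. Thus $G$ and $\partial_sG$ are $O(r)$.

By (14),

$$
w_j'=W_j'(-r)+o(|r|^{3/4}),\qquad \partial_sw_j'=o(|r|^{3/4}).
$$

On $\mathcal S$, we have $A_j/D_j^2=\sigma^{-1}\omega(x_j)\gamma_j\beta_j(s)$. Since $F_j$ is even, the definition of $W_j$ gives

$$
f_{rrr}=\beta_0(s)F_0'''(r)+\beta_1(s)F_1'''(r)+o(|r|^{3/4}),
$$

and the $s$-derivative of the remainder is also $o(|r|^{3/4})$. We integrate three times in $r$, using (13). With $t=(\beta_0(s)-\beta_1(s))/\delta_0$, the result is

$$
f=|r|^\nu\big(\beta_0(s)\Lambda_0(\vartheta)+t\Lambda_1(\vartheta)\big)+R,\qquad R,\ \partial_sR,\ r\partial_rR=o(|r|^\nu).
$$

By (12), $\beta_0'\ge c$ and $\beta_1'\le-c$, with $c$ independent of $\delta_0$. For small $\delta_0$, the map $s\mapsto t$ is therefore a diffeomorphism from an interval $I\subset[-s_0/2,s_0/2]$ onto $[-4,4]$. On $I$, we have $0<d\beta_0/dt<\delta_0$ and $|\beta_0-1|\le4\delta_0$. Choosing $\delta_0$ small, and then $r_1$ small, completes the proof. ∎

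## 4 Nonconvergence analysis

### 4.1 Choice of the landscape

The landscape consists of a sequence of gates that open alternately for positive and for negative $t$. For small $b>0$ and $l\in\mathbb Z$, define *bands* $J_l=[l\pi-b,l\pi+b]$ and *cores* $J_l^\circ=[l\pi-b/4,l\pi+b/4]$. Put

$$
\Lambda_1(\vartheta)=-\cos\vartheta-(\nu+1)\sin\vartheta .
$$

Choose a smooth $\pi$-periodic function $\Lambda_0=50+O(b)$ such that $\Lambda_0'\le50\nu+1$ everywhere, with equality on the cores, and $\Lambda_0'\le0$ outside the bands. We apply Proposition 1 and define $y_d$ by (3).

Let $\Sigma=I\times(0,r_1]$ and $\Theta=r^{1-\nu}\partial_rf$. On $\Sigma$,

$$
\Theta=50\nu-\Lambda_0'+t(\nu\Lambda_1-\Lambda_1')+O(b).
$$

Everywhere, $|\Lambda_1|\le5$ and $|\nu\Lambda_1-\Lambda_1'|\le20$. On $J_l$,

$$
\Lambda_1=-(-1)^l+O(b),\qquad \nu\Lambda_1-\Lambda_1'=(-1)^l+O(b),\qquad f=e^{-\nu l\pi}\big(50-(-1)^lt+O(b)\big).
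$$

We fix $b$ so small that the following hold on $\Sigma$.

**F1:** $25r^\nu\le f\le100r^\nu$ and $0<|\nabla f|\le Cr^{\nu-1}$.

**F2:** $\Theta\ge1/8$, except possibly at points with $\vartheta\in J_l$ and $(-1)^lt\le5/4$ for some $l$.

**F3:** $\Theta\le-1/8$ if $\vartheta\in J_l^\circ$ and $(-1)^lt\le3/4$.

**F4:** If $a$ and $a'$ lie in the same band $J_l$ and $(-1)^l(t'-t)\le-1/2$, then $f(a')\ge(1+\frac1{200})f(a)$.

The gradient in F1 is nonzero because $\partial_rf\ne0$ outside the bands and $\partial_tf\ne0$ inside them. The first estimate in F1 also holds for negative $r$, with $|r|$ in place of $r$. We call a point of $\Sigma$ *steep* if $|\Theta|\ge1/8$.

### 4.2 Behavior of the iterates

Fix the parameters of Algorithm 1. For a large even integer $l_0$, let $\hat a=(\hat s,\hat r)\in\Sigma$ have coordinates $t=-1$ and $\vartheta=l_0\pi-b/2$. Put

$$
\mathcal O=\{u\in\mathcal U\cap H_0:\ \|u-U(\hat a)\|<\hat r^{2\nu}\}.
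$$

For a run with $u_0\in\mathcal O$, let $a_k=\Pi(u_k-u^*)$, with coordinates $s_k,r_k,t_k,\vartheta_k$. Let $k^*\le\infty$ be the first index with $a_k\notin\Sigma$. Subtracting a constant from $\Psi$, we assume that $\Psi^*=0$.

**Lemma 4.** *If $l_0$ is sufficiently large, then every such run satisfies, for $k<k^*$,*

$$
u_k\in\mathbf B,\qquad r_k\le C\hat r,\qquad d_k\le r_k^{3/2},\qquad f(a_k)\le M_k\le(1+\hat r^{1/4})f(a_k). \tag{15}
$$

*Moreover, the sum of $d_k$ over all $k<k^*$ with $a_k$ steep is at most $C\hat r$. The constant $C$ is independent of $l_0$ and of the run.*

*Proof.* Put $E_k=M_k-f(a_k)$. By Lemma 2(iii) and F1, $\partial\Psi(U(\hat a))$ contains an element of norm $O(\hat r^{\nu-1})$. Since $\mathcal T_{\alpha_{\inf}}$ and $\Psi$ are Lipschitz on $\mathcal U$, Lemma 1(i) gives, for $k\le\bar m$,

$$
d_k=O(\hat r^{\nu-1}),\qquad a_k=\hat a+O(\hat r^{\nu-1}),\qquad 0\le E_k\le\Psi(u_0)-f(a_k)=O(\hat r^{2\nu-2}).
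$$

This proves (15) for these indices.

Let $\bar m<k<k^*$, and suppose that (15) holds for all earlier indices. By (6), $u_{k-1}$ is close to $U(a_{k-1})$, so $u_k\in\mathbf B$. Hence $f(a_k)\le\Psi(u_k)\le M_k\le M_0$, and F1 gives $r_k\le C\hat r$. Lemma 1(ii) and (6) yield

$$
E_k+|\nabla f(a_k)|^2+d_k^2\le C(M_{k-\bar m}-M_k). \tag{16}
$$

By F1 and the bounds on the previous steps, $f(a_{k-\bar m})=(1+O(\hat r^{1/2}))f(a_k)$. We insert $M_j=E_j+f(a_j)$ into (16) and obtain

$$
E_k\le\frac C{1+C}\big(\hat r^{1/4}+O(\hat r^{1/2})\big)f(a_k)\le\hat r^{1/4}f(a_k).
$$

Also $d_k^2\le CM_{k-\bar m}\le Cr_k^\nu\le r_k^3$. This completes the induction.

If $k\ge\bar m$ and $a_k$ is steep, then $|\nabla f(a_k)|\ge cM_{k-\bar m}^{1-1/\nu}$. By (16) and concavity,

$$
d_k\le C\,\frac{M_{k-\bar m}-M_k}{M_{k-\bar m}^{1-1/\nu}}\le C\big(M_{k-\bar m}^{1/\nu}-M_k^{1/\nu}\big).
$$

These terms sum to at most $C\bar mM_0^{1/\nu}=O(\hat r)$. ∎

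We can now prove the main result.

**Theorem 1.** *Let $\Omega$ be the unit ball of $\mathbb R^n$ with $n\in\{2,3\}$, and let $\kappa,\sigma,\lambda>0$ and $u_a<0<u_b$. There is a radial $y_d\in L^2(\Omega)$ with the following property. For every choice of $\delta,\eta,m,\alpha_{\inf},\alpha_{\sup}$, there is a nonempty relatively open set $\mathcal O\subset\mathcal U\cap H_0$ such that every run of Algorithm 1 for (E) with $u_0\in\mathcal O$ satisfies:*

(i) *The weak and the strong accumulation points of $\{u_k\}_k$ coincide and form a nondegenerate arc. In particular, $\{u_k\}_k$ does not converge weakly, and $\{y(u_k)\}_k$ does not converge in $L^2(\Omega)$.*

(ii) *All accumulation points are stationary, have the same value $\Psi^*$, and are local minimizers of $\Psi$ on $H_0$.*

(iii) *There is $c>0$ such that $\Psi(u_k)-\Psi^*\ge c/k$ for all $k\ge1$.*

*Proof.* We take $y_d$ and $\mathcal O$ as above, with $l_0$ large. Below, $o(1)$ refers to $l_0\to\infty$ and is uniform in the run and in the indices. Before the index $k^*$, Lemma 4 gives three facts.

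- (a) Each step changes $t$ and $\vartheta$ by $o(1)$.
- (b) $f(a_{k'})\le(1+o(1))f(a_k)$ whenever $k'\ge k$.
- (c) All steps taken from steep points together change $t$ by $o(1)$.

It also shows that the run cannot leave $\Sigma$ through $r=0$ or $r=r_1$.

For $l\ge l_0$, let $k_l$ be the first index with $\vartheta_k\ge l\pi-b$. We claim that

$$
k_l<k^*\qquad\text{and}\qquad-\tfrac32\le(-1)^lt_{k_l}\le-\tfrac18 . \tag{17}
$$

This holds for $l=l_0$, where $k_l=0$. Suppose that it holds for some $l$. We treat even $l$; for odd $l$, replace $t$ by $-t$. Note that $\vartheta_{k_l}$ lies in $J_l$, to the left of the core.

*The run stays in $\Sigma$.* By F1 and (b), it does not return to an earlier band after $k_l$. Let $k_l\le k<\min\{k_{l+1},k^*\}$, and suppose that $a_k$ is not steep. By F2, $\vartheta_k\in J_l$ and $t_k\le5/4$. By F4 and (b), $t_k\ge-2$. Now (a) and (c) give

$$
-2-o(1)\le t_k\le\tfrac54+o(1)
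$$

for all $k$ from $k_l$ up to and including $\min\{k_{l+1},k^*\}$. Hence the run does not leave $\Sigma$ in this period.

*The run reaches the next band.* If $k_{l+1}$ were infinite, then $a_k$ would stay in a compact subset of $\Sigma$, and (16) would give $\nabla f(a_k)\to0$. This contradicts F1. Thus $k_{l+1}<k^*$.

*The run passes through the gate.* Some $k'\in[k_l,k_{l+1})$ satisfies $\vartheta_{k'}\in J_l^\circ$ and $t_{k'}>3/4$. Suppose not. By (a), there is a string of consecutive iterates in $J_l^\circ$ that starts within $o(1)$ of its left end and finishes within $o(1)$ of its right end. By F3, all of them are steep, so $t$ changes by $o(1)$ along the string. By F1 and F3, $\partial_\vartheta\log f\ge1/800$ on the part of the core where $t\le3/4$. Also, $\partial_t\log f$ is bounded. Thus $\log f$ increases along the string by at least $b/1600-o(1)$, contrary to (b).

By F4 and (b), every iterate between $k'$ and $k_{l+1}$ that is not steep has $t\ge1/4$. Using (a) and (c) again, we obtain $\frac14-o(1)\le t_{k_{l+1}}\le\frac54+o(1)$. This proves (17) for $l+1$, and hence for all $l\ge l_0$.

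We conclude that $k^*=\infty$, $|t_k|\le3$ and $r_k\to0$. By (6) and (15), $\|u_k-U(s_k,0)\|\to0$. The sequence $t_k$ has vanishing increments, and by (17) it is alternately below $-1/8$ and above $1/8$. Its accumulation points therefore form a nondegenerate interval.

The curve $s\mapsto U(s,0)$ is continuous. It is injective because $\Pi(U(s,0)-u^*)=(s,0)$. Since $u\mapsto y(u)$ is also continuous and injective, (i) follows.

By Lemma 2(iii) and Proposition 1(i), the points $U(s,0)$ are stationary and have value $\Psi^*$. If $|t|\le 3$ and $u\in\mathcal U\cap H_0$ is close to $U(s,0)$, then (6) and F1 give $\Psi(u)-\Psi^*\ge f(\Pi(u-u^*))\ge0$. This proves (ii).

For (iii), let $l$ be large. By (15) and (16), $\sum_{k\ge k_l}d_k^2\le Cf(a_{k_l})$. By (17), the steps between $k_l$ and $k_{l+1}$ have total length at least $c$. The Cauchy–Schwarz inequality gives $k_{l+1}f(a_{k_l})\ge c$. For $k_{l+1}\le k<k_{l+2}$, F1 then yields

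$$
\Psi(u_k)-\Psi^*\ge f(a_k)\ge cf(a_{k_l})\ge c/k .
$$

The finitely many remaining indices satisfy $\Psi(u_k)-\Psi^*\ge f(a_k)>0$. ∎

**Remark 1.** For this $y_d$, the objective of (E) is not a KL function. Indeed, for $m=0$ the runs above are precompact, and they satisfy the sufficient decrease and relative error conditions by (2) and Lemma 1(i). For a KL function, such sequences converge [7].

## Conclusion

For the semilinear model problem (E) on a ball, stationarity of accumulation points cannot be upgraded to convergence of the iterates without further assumptions. An analytic nonlinearity and a Tikhonov term of any size do not suffice, and neither does any choice of the memory or of the safeguarded trial steps.

Our desired state is bounded away from two spheres, where it may grow like the power $-1/4$ of the distance. We leave open whether the same behavior occurs for smooth desired states or on general domains. We also leave open whether the rate $1/\sqrt k$ for the gradient mapping in [3] is attained by (E).

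## A Appendix

### A.1 Proof of Lemma 3

Put $L=-\kappa\Delta+e^{\bar y}$ and $V=1+\bar pe^{\bar y}>0$. These coefficients are smooth and radial. For the data (9), the quadratic form of $\sigma I+B-\Pi^*\Pi$ at $h=Lz$ is

$$
\mathfrak q(z)=\sigma\|Lz\|^2+(Vz,z)+\sum_{l=0}^3\mu_l(\delta_{w_l},z^2),\qquad z\in H^2(\Omega)\cap H_0^1(\Omega).
$$

Its radial Euler–Lagrange system is

$$
\sigma Lz=\varphi,\qquad L\varphi+Vz+\sum_l\mu_lz(w_l)\delta_{w_l}=0. \tag{18}
$$

The solutions of (18) that are regular at the origin form a two-dimensional space, parametrized by $(z(0),\varphi(0))$. Let $(z_1,\varphi_1)$ and $(z_2,\varphi_2)$ have the initial values $(0,1)$ and $(1,0)$, respectively.

*Two zeros.* Put $\mathcal W=\kappa\omega(\varphi_1\varphi_2'-\varphi_2\varphi_1')$ and $\mathcal D=\varphi_1z_2-\varphi_2z_1$. Then $\mathcal W(0)=0$ and $\mathcal D(0)=1$. Away from the masses, $\mathcal W'=\omega V\mathcal D$, and at $w_0$ the function $\mathcal W$ jumps by $\mu_0\mathcal D(w_0)$.

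Take $w_0$ small, and set $\mu_0=-2\mathcal W(w_0-)/\mathcal D(w_0)=O(w_0^n)$. Since $H^2(\Omega)\subset C(\bar\Omega)$, the form $\mathfrak q_0$ that contains only this mass is coercive.

The quotient $\varphi_2/\varphi_1$ has positive derivative just left of $w_0$ and negative derivative just right of it. Hence it takes the same value $c_0$ at two nearby points $x_0<w_0<x_1<1/4$. The functions

$$
\varphi_s=\varphi_2-c_0\varphi_1,\qquad\varphi_r=\varphi_1
$$

satisfy $\varphi_s(x_0)=\varphi_s(x_1)=0$ and the inequalities in (iii).

*A double kernel.* For small $\iota>0$, put $w_l=\frac12+(l-2)\iota$ for $l=1,2,3$. Define a positive definite $3\times3$ matrix $\mathbf M$ by

$$
\mathbf z^\top\mathbf M\mathbf z=\min\{\mathfrak q_0(z):z\text{ radial},\ z(w_l)=\mathbf z_l\text{ for }l=1,2,3\}.
$$

Let $\mathbf w=(1,-2,1)^\top$. Since $|z(w_1)-2z(w_2)+z(w_3)|\le C\iota^{3/2}\|z\|_{H^2}$, we have $\|\mathbf M\|\ge c\iota^{-3}$. For $\mathbf z\perp\mathbf w$, testing with a cut-off affine function gives $\mathbf z^\top\mathbf M\mathbf z\le C\iota^{-2}|\mathbf z|^2$. Hence $\mathbf M/\|\mathbf M\|\to\mathbf w\mathbf w^\top/6$ as $\iota\to0$.

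Fix $\iota$ so small that $\mathbf M_{12}\mathbf M_{13}\mathbf M_{23}>0$. Then there is $\mathbf c\in\mathbb R^3$ with nonzero entries such that $\mathbf c_i\mathbf c_j=\mathbf M_{ij}$ for $i\ne j$. Set $\mu_l=\mathbf c_l^2-\mathbf M_{ll}$ for $l=1,2,3$. The minimum of $\mathfrak q$ over radial $z$ with $z(w_l)=\mathbf z_l$ is now $(\mathbf c\cdot\mathbf z)^2$.

Thus $\mathfrak q\ge0$ on radial functions, with a two-dimensional kernel isomorphic to $\mathbf c^\perp$. By dimension, this kernel consists of all regular solutions of (18). Since no entry of $\mathbf c$ vanishes, the functionals $z\mapsto z(w_l)$, $l=1,2,3$, are pairwise independent on the kernel. Their squares therefore form a basis of the quadratic forms on it.

*Nonradial directions for $n=3$.* Let $z=z_0(x)Y$ be smooth, where $Y$ is a nonconstant spherical harmonic with mean square one and eigenvalue $\theta\ge2$. Write $z_0=x\phi$. Integration by parts gives

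$$
(-\Delta z_0,z_0/x^2)=4\pi\int_0^1\big(x^2\phi'^2-\phi^2\big)\,dx\ge-\|z_0/x^2\|^2 .
$$

Since $Lz=(Lz_0+\kappa\theta z_0/x^2)Y$, it follows that

$$
\mathfrak q(z)-\mathfrak q(z_0)\ge\sigma\kappa^2\theta(\theta-2)\|z_0/x^2\|^2+2\sigma\kappa\theta\,(e^{\bar y}z_0,z_0/x^2)\ge c\|z\|^2 .
$$

By orthogonality and density, $\mathfrak q$ is nonnegative on all of $H^2\cap H_0^1$, with the same kernel.

*Proof of (i)–(iii).* Choose $\mathbf e$ such that $(\mathbf e_s,\varphi_s)=(\mathbf e_r,\varphi_r)=\sigma$ and $(\mathbf e_s,\varphi_r)=(\mathbf e_r,\varphi_s)=0$. Then $\sigma I+B$ is nonnegative and injective on $H_0$. As $B$ is compact, (A) holds.

Moreover, $(I+B/\sigma)(\varphi_s,\varphi_r)=\mathbf e$. The pair constructed above is therefore the pair $\varphi=R_0\mathbf e$ of Section 3. This proves (iii) and $\mathbf E=0$.

We have $D^2f(0)=I-(\mathbf e,(\sigma I+B)^{-1}\mathbf e)$. This matrix does not depend on $x_0,x_1$. Its derivative in $\mu_l$ is $z(w_l)^{\otimes2}$, where $z=L^{-1}\varphi/\sigma$. These three matrices are linearly independent, and the zeros $x_j$ are simple. Hence $\mathbf E'$ is block triangular and invertible.

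*Proof of (iv).* The function $g=g_{x_j}$ satisfies $g=B(\delta_{x_j}-g/\sigma)$. Put $z=L^{-1}(\delta_{x_j}-g/\sigma)$. Away from the masses, $Lg-Vz$ is smooth. Thus $g$ is smooth near the other point $x_{1-j}$. It is not smooth at $x_j$, because $z$ has a corner there and $V>0$.

Suppose that a linear combination of the components of $\mathbf v$ vanishes near both $x_0$ and $x_1$. It has the form

$$
Q(\varphi)+g_{x_0}Q_0(\varphi)+g_{x_1}Q_1(\varphi)
$$

with homogeneous polynomials $Q,Q_0,Q_1$. Near $x_j$, the quotient $\varphi_s/\varphi_r$ is a smooth coordinate. If $Q_j\ne0$, then $Q_j(\varphi)$ vanishes there to finite order at most. Dividing by it would show that the continuous function $g_{x_j}$ is smooth at $x_j$, which is false. Hence $Q_0=Q_1=0$, and then $Q=0$.

The values of $\mathbf v$ on small punctured neighborhoods of $x_0$ and $x_1$ therefore span $\mathbb R^8$. On these neighborhoods $\varphi_s\ne0$, and we choose $\zeta_1,\dots,\zeta_8$ there. ∎
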